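# Bootstrap Model Averaging: A Sharp Optimality Threshold and a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Zou and Wan (2024) choose model averaging weights by an $m$-out-of-$n$ bootstrap. For $m\asymp n$, their proof of asymptotic optimality needs the oracle risk $\xi_n$ to dominate $n^{1/2}M^{3/2}k^2$, where $M$ is the number of candidate models and $k$ is the largest dimension. We show that it suffices for $\xi_n$ to dominate $(1+n/m)k+M$, even under heteroskedasticity, and that the term $(1+n/m)k$ cannot be reduced. For nested candidates and $n/m$ bounded, we find the exact asymptotic loss and hence a necessary and sufficient condition for optimality. When coefficients decay polynomially and the candidates reach the order of the best model size, the method is not optimal, even if $m$ is chosen from the data. We then correct the criterion. For nested candidates with small leverages, the corrected weights are optimal over the whole simplex as soon as $\xi_n/\log n\to\infty$. Only four error moments are required.

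## 1. Introduction

Model averaging replaces the choice of one regression model by a convex combination of several fitted models. A rule for choosing the weights is called asymptotically optimal if its loss, divided by the smallest loss of any combination, tends to one. How much such a guarantee says depends on the candidate sets that it admits.

Most of the theory concerns Mallows model averaging (MMA), due to Hansen (2007). Wan et al. (2010) and Zhang (2021) treated continuous weights and non-nested models. Hansen and Racine (2012) and Liu and Okui (2013) allowed heteroskedasticity. Peng et al. (2025) showed that the classical conditions either restrict the weights or exclude the best single model. For nested models with i.i.d. sub-Gaussian errors, they proved risk optimality once the oracle risk dominates a power of $\log n$. Peng (2025) obtained related results under four moments and homoskedasticity. Peng (2026) proved that, with known variance and i.i.d. sub-Gaussian errors, the excess loss of MMA is $O(M)$.

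Much less is known about bootstrap weights. Shao (1996) studied model selection by the $m$-out-of-$n$ pairs bootstrap. Song, Zou and Wan (2024), henceforth SZW, extended his criterion to bootstrap model averaging (BTMA), and their Theorem 2 establishes its asymptotic optimality. For $m\asymp n$ that theorem requires $n^{1/2}M^{3/2}k^2=o(\xi_n)$, and we know of no later improvement. The results for MMA do not transfer, because the bootstrap criterion is a biased estimate of the risk.

This paper determines where the optimality of BTMA ends. We first prove a finite-sample oracle inequality for arbitrary candidates and show that its term $(1+n/m)k$ is unavoidable. We then compute the loss of BTMA for nested candidates. In the design of Hansen (2007), with coefficients proportional to $j^{-\alpha-1/2}$ and $m\asymp n$, the condition of SZW admits $k=o(n^{1/(4\alpha+7)})$. We prove that BTMA is optimal if and only if $k=o(n^{1/(2\alpha+1)})$. The best single model has size of order $n^{1/(2\alpha+1)}$, so optimality is lost exactly when the candidates become rich enough to attain the best rate.

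Finally, we give a criterion that uses the same resamples and remains optimal in this design for $k=o(n/\log^2n)$. It allows heteroskedasticity of unknown form, which the results of Peng et al. (2025) and Peng (2025, 2026) do not.

Section 2 sets out the model, and Section 3 defines the two criteria. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model Framework and Estimation

We observe $Y=\mu+e\in\mathbb R^n$. The errors $e_i$ are independent with mean zero and variances $\sigma_i^2$, and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Regressors are fixed; if they are random, all statements are conditional on them.

Candidate model $q\in\{1,\dots,M\}$ has a column space $\mathcal S_q$ of dimension $k_q\ge1$, with orthonormal basis matrix $U_q$. Put $H_q=U_qU_q'$, $\hat\mu_q=H_qY$ and $\hat e_q=Y-\hat\mu_q$. Let
$$k=\max_qk_q,\qquad h=\max_{q,i}(H_q)_{ii},\qquad p=\dim(\mathcal S_1+\dots+\mathcal S_M).$$
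Always $h\ge k/n$. We call the design *balanced* if $h=O(k/n)$.

For $\omega$ in the simplex $\mathbf H_n=\{\omega\in[0,1]^M:\sum_q\omega_q=1\}$, write $H(\omega)=\sum_q\omega_qH_q$, $A(\omega)=I-H(\omega)$ and $\hat\mu(\omega)=H(\omega)Y$. The $q$th vertex of $\mathbf H_n$ is $\omega_q^0$. The loss, risk and oracle risk are
$$L_n(\omega)=\|\hat\mu(\omega)-\mu\|^2,\qquad R_n(\omega)=B(\omega)+V(\omega),\qquad \xi_n=\inf_{\omega\in\mathbf H_n}R_n(\omega),$$
where $B(\omega)=\|A(\omega)\mu\|^2$ and $V(\omega)=\mathrm{tr}\{H^2(\omega)\Sigma\}$. We abbreviate $B_q=B(\omega_q^0)$ and $V_q=V(\omega^0_q)$.

## 3. Bootstrap Weighting

### 3.1. The bootstrap criterion

Draw $m$ observations with replacement. Let $\pi_i$ count the draws of observation $i$, and set
$$\lambda=n/m,\qquad \Pi=\mathrm{diag}(\pi_1,\dots,\pi_n),\qquad G_q=\lambda U_q'\Pi U_q .$$
As in SZW, degenerate resamples are redrawn. Let $\mathcal A$ be the set of accepted resamples, and let $E_*$ be expectation over a resample conditioned on $\mathcal A$. The refitted means are $\tilde\mu_q=U_q(U_q'\Pi U_q)^{-1}U_q'\Pi Y$, and $\tilde\mu(\omega)=\sum_q\omega_q\tilde\mu_q$. The BTMA weight vector $\hat\omega$ is any minimizer over $\mathbf H_n$ of
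$$\Gamma_{n,m}(\omega)=n^{-1}E_*\|Y-\tilde\mu(\omega)\|^2 .$$
We write $\mathcal R_n(m)=L_n(\hat\omega)/\inf_{\omega}L_n(\omega)$. Thus BTMA is asymptotically optimal when $\mathcal R_n(m)\to1$ in probability.

### 3.2. Relationship with MMA and a corrected criterion

For correct models of fixed dimension and $m=o(n)$, Theorem 1 of SZW approximates $n\Gamma_{n,m}(\omega)$ by $\|Y-\hat\mu(\omega)\|^2+\lambda\sigma^2\,\mathrm{tr}H^2(\omega)$. This penalty is quadratic in the weights, whereas the MMA penalty is linear.

To see why this matters, consider a direction that carries no signal and is retained with weight $\gamma$. Its expected contribution to the approximation is $\sigma^2\{(1-\gamma)^2+\lambda\gamma^2\}$. This is smallest at $\gamma=1/(1+\lambda)$, while the risk is smallest at $\gamma=0$.

This suggests averaging the bootstrap variances of the individual models. Define
$$\check\Gamma_{n,m}(\omega)=\frac1n\|Y-\hat\mu(\omega)\|^2+\frac2n\sum_{q=1}^M\omega_q(1+\tau_q)\tilde V_q,\qquad \tilde V_q=\frac mnE_*\|\tilde\mu_q-\hat\mu_q\|^2,$$
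with $\tau_q=k_q^{-1/5}+(\log n)^{-1/2}$. Let $\check\omega$ be any minimizer over $\mathbf H_n$. This is again a quadratic program. The slight inflation of the penalty follows an idea of Cavalier and Tsybakov (2001).

## 4. Theoretical Properties

### 4.1. Arbitrary candidate models

Let $N\le M$ be the number of candidate spaces that are maximal under inclusion. The constants $C_1$ and $c_0\in(0,1/2]$ below do not depend on $n$ or $m$.

**Condition (A.1).** $\|\mu\|^2\le C_1n$, and for all $i$, $\sigma_i^2\ge1/C_1$ and $Ee_i^4\le C_1$.

**Condition (A.2).** The set $\mathcal A$ contains every resample with $G_q\succeq I/2$ for all $q$. On $\mathcal A$, $G_q\succeq c_0I$ for all $q$.

**Condition (A.3).** $\lambda h\log(2Nk)\le1/24$.

Condition (A.1) follows from the model of SZW and their Conditions (C.4) and (C.7). Condition (A.2) follows from their (C.2) and (C.3). It can also be enforced by redrawing until $G_q\succeq c_0I$ for all $q$. For balanced designs, Condition (A.3) asks that $m$ exceed a constant multiple of $k\log(2Nk)$.

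**Theorem 1.** *Let $r_n=k+\lambda nh+\min(M,p)$. Under Conditions (A.1)–(A.3),*
$$E\Big\{L_n(\hat\omega)-\inf_{\omega\in\mathbf H_n}L_n(\omega)\Big\}\le Cr_n,$$
*where $C$ depends only on $C_1$ and $c_0$. If $r_n=o(\xi_n)$, then $\mathcal R_n(m)=1+O_p(r_n/\xi_n)$. In particular, for balanced designs BTMA is asymptotically optimal whenever*
$$(1+n/m)k+\min(M,p)=o(\xi_n).\tag{1}$$

*Proof.* See the Appendix.

If one candidate contains all the others, then $N=1$ and $p=k$. The number of models is then unrestricted, and all subsets of $k$ regressors may be used.

**Remark 1.** SZW assume a balanced design. For $m=O(n^2)$, their Condition (C.6) implies $(1+\lambda)M^{3/2}k^2=o(\xi_n)$. This gives (1), and it gives (A.3) because $\xi_n=O(n)$. So Theorem 1 contains their Theorem 2 in this range. For much larger $m$, (C.6) no longer implies $k=o(\xi_n)$, although their proof uses that relation. Theorem 4 below shows that it cannot be dropped.

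### 4.2. The exact loss for nested candidate models

Put $\ell_n=\min(M,\log n)$.

**Condition (A.4).** $\mathcal S_1\subsetneq\dots\subsetneq\mathcal S_M$ and $\ell_n=o(\xi_n)$.

**Condition (A.5).** $m\ge m_n$, where $m_n$ is a nonrandom sequence with $(1+n/m_n)\,h\log^2n\to0$.

For balanced designs, Condition (A.5) says that $k\log^2n=o\{\min(n,m_n)\}$. Neither condition compares $k$ with $\xi_n$.

Let $v_j=V_j-V_{j-1}$, with $V_0=0$. For $j\ge2$, let $-s_j$ be the slope on $[V_{j-1},V_j]$ of the greatest convex minorant of the points $(V_q,B_q)$, $1\le q\le M$. Then $s_2\ge\dots\ge s_M\ge0$ are the isotonic signal-to-noise ratios of the successive groups of regressors. Such isotonic representations were used for stacking by Chen et al. (2023), and for oracle risks by Peng (2024) and Cui and Yang (2026). Define
$$\Delta_n(\lambda)=\sum_{j=2}^Mv_j\,g_\lambda(s_j),\qquad g_\lambda(s)=\frac{(1+s-\lambda s)^2}{(1+s)(1+s+\lambda)^2}.$$

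**Theorem 2.** *Under Conditions (A.1), (A.2), (A.4) and (A.5), $\inf_\omega L_n(\omega)=\xi_n\{1+o_p(1)\}$ and*
$$L_n(\hat\omega)=\xi_n+\Delta_n(\lambda)+o_p\{\xi_n+(1+\lambda)k\}.\tag{2}$$
*If also $n/m=O(1)$, then*
$$\mathcal R_n(m)=\{1+\Delta_n(\lambda)/\xi_n\}\{1+o_p(1)\},$$
*so BTMA is asymptotically optimal if and only if $\Delta_n(\lambda)=o(\xi_n)$.*

*Proof.* See the Appendix.

Since $g_2(0)=1/9$, the choice $m=n/2$ suggested by SZW pays one ninth of the variance of each superfluous regressor at the end of the list. Theorem 2 also shows that the first term in (1) is sharp.

**Corollary 1.** *Consider any nested design with $k_1\le k/2$, and errors as in (A.1). Suppose that (A.2) and (A.5) hold and that $\ell_n=o\{(1+\lambda)k\}$. For every fixed $b\ge1$, there are mean vectors with $\|\mu\|^2=o(n)$ and $\xi_n\ge b(1+\lambda)k$ such that, with probability tending to one,*
$$L_n(\hat\omega)-\inf_\omega L_n(\omega)\ge c(1+\lambda)k\qquad\text{and}\qquad\mathcal R_n(m)\ge1+c/b .$$
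*Here $c>0$ depends only on $C_1$.*

*Proof.* See the Appendix.

The next theorem describes large and small resample sizes.

**Theorem 3.** *Assume Conditions (A.1), (A.2), (A.4) and (A.5).*

*(i) If $m\ge n$, BTMA is asymptotically optimal if and only if $R_n(\omega_M^0)/\xi_n\to1$.*

*(ii) If $m=o(n)$, then $L_n(\hat\omega)\ge\{1-o_p(1)\}\min_qR_n(\omega_q^0)$.*

*Proof.* See the Appendix.

Thus the ordinary $n$-out-of-$n$ bootstrap is optimal exactly when the largest model is optimal by itself. With $m=o(n)$, BTMA never improves asymptotically on the best single model.

We now turn to polynomially decaying coefficients.

**Condition (A.6).** The models are nested, $k_q=q$ and $\sigma_i^2=\sigma^2$. For some $\alpha>0$ and $k_*\asymp n^{1/(2\alpha+1)}$,
$$\max_{q\le k}|B_q/\bar B_q-1|\to0,\qquad\text{where }\ \bar B_q=\sigma^2\sum_{j>q}(k_*/j)^{2\alpha+1}.$$
Moreover, $k/k_*\to\kappa\in[0,\infty]$.

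Here $k_*$ is asymptotically the model size that minimizes $\bar B_q+\sigma^2q$. The requirement on $B_q$ holds almost surely in the Gaussian design of Hansen (2007) when $k=o(n)$. Indeed, there $\theta_j\propto j^{-\alpha-1/2}$ and $B_q/\sum_{j>q}\theta_j^2$ is $\chi^2_{n-q}$.

**Theorem 4.** *Assume Conditions (A.1), (A.2), (A.5) and (A.6).*

*(i) If $\kappa=0$ and $n/m=O(1)$, then $\mathcal R_n(m)\to1$ in probability.*

*(ii) If $0<\kappa<\infty$ and $n/m\to\lambda_0\in[0,\infty)$, then*
$$\mathcal R_n(m)\overset{p}{\longrightarrow}\psi(\lambda_0)=1+\frac{\int_0^\kappa g_{\lambda_0}(x^{-2\alpha-1})\,dx}{\int_0^\kappa(1+x^{2\alpha+1})^{-1}dx+\kappa^{-2\alpha}/(2\alpha)} .$$
*For such $\kappa$, we have $\psi_*=\inf_{\lambda\ge0}\psi(\lambda)>1$ and $\inf_{m\ge m_n}\mathcal R_n(m)\ge\psi_*-o_p(1)$.*

*(iii) If $\kappa=\infty$, then $\inf_{m\ge m_n}\mathcal R_n(m)\to\infty$ in probability.*

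*Proof.* See the Appendix.

The infima are taken after the data are seen, so they cover every data-driven choice of $m\ge m_n$. As an illustration, take the first simulation design of SZW without its truncation at 100 regressors, so that $k\sim3n^{1/3}$. For $\alpha=1$, $R^2=0.5$ and $m=n/2$, the limit in (ii) is about $1.07$. For $\alpha=1.5$, the ratio diverges.

### 4.3. Optimality of the corrected criterion

**Theorem 5.** *Under Conditions (A.1), (A.2), (A.4) and (A.5), uniformly over $m\ge m_n$,*
$$\frac{L_n(\check\omega)}{\inf_{\omega\in\mathbf H_n}L_n(\omega)}\overset{p}{\longrightarrow}1 .$$

*Proof.* See the Appendix.

The corrected weights are therefore optimal in every setting of Section 4.2, including those in which the loss ratio of BTMA diverges.

## 5. Conclusion

For balanced nested designs, $(1+n/m)k$ is the exact order that the oracle risk must dominate to guarantee the optimality of BTMA. The obstacle is the quadratic form of the bootstrap penalty. A linear penalty computed from the same resamples removes it.

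Some questions remain. When $m=o(n)$ and $\xi_n=o(nk/m)$, we have the lower bounds of Theorems 3 and 4 but no necessary and sufficient condition. We do not claim that the term $\min(M,p)$ in Theorem 1 is sharp for non-nested models. Like the theory of SZW, ours concerns the exact bootstrap expectation and does not account for Monte Carlo error.

## Appendix. Proofs of Lemmas and Theorems

The letters $c,C$ denote positive constants that may change between occurrences. Write $P_0,E_0$ for resampling without conditioning on $\mathcal A$. Put $\|\cdot\|_*^2=E_*\|\cdot\|^2$ and
$$W=\lambda\Pi-I,\qquad\delta_q=\tilde\mu_q-\hat\mu_q,\qquad\beta_q=E_*\delta_q,\qquad F(\omega)=n\Gamma_{n,m}(\omega).$$
Let $\delta(\omega)=\sum_q\omega_q\delta_q$ and $\beta(\omega)=\sum_q\omega_q\beta_q$. Since $U_q'\hat e_q=0$ and $G_q=I+U_q'WU_q$,
$$\delta_q=U_qG_q^{-1}U_q'W\hat e_q=H_qW\hat e_q-H_qW\delta_q.\tag{3}$$
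For a symmetric matrix $Z$ and a vector $x$, let $\nu(Z,x)=\sum_i(Z^2)_{ii}x_i^2$. The multinomial moments give $E_0W=0$ and
$$E_0\|ZWx\|^2=\lambda\nu(Z,x)-\lambda\|Zx\|^2/n.\tag{4}$$

The matrix $G_q$ has mean $I$ and is a sum of $m$ independent positive semidefinite matrices of norm at most $\lambda h$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) therefore gives
$$P_0(\|G_q-I\|>t)\le2k\exp\{-t^2/(3\lambda h)\},\qquad0<t\le1.\tag{5}$$
If $\mathcal S_q\subset\mathcal S_r$, then $\|G_q-I\|\le\|G_r-I\|$.

Under (A.1) we also have $ck_q\le V_q\le Ck_q$, $\mathrm{Var}(e'Ze)\le C\,\mathrm{tr}Z^2$ and $E(x'e)^4\le C\|x\|^4$ for nonrandom $Z$ and $x$.

The first lemma is similar to bounds for sketched least squares (Wang et al., 2017; Bartan and Pilanci, 2022).

**Lemma 1.** *Under (A.2) and (A.3), $\|\delta_q\|_*^2\le C\lambda h\|Y\|^2$ and $\|\beta_q\|\le C\lambda h\|Y\|$ for all $q$.*

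*Proof.* Apply (5) with $t=1/2$ to the $N$ maximal models. By (A.3),
$$P_0(\mathcal A^c)\le e^{-1/(24\lambda h)}\le\min(1/2,\,24\lambda h).$$
Hence $E_*\le2E_0$ on nonnegative variables. By (4), $E_0\|H_qW\hat e_q\|^2\le\lambda h\|Y\|^2$. The first claim now follows from (3) and (A.2).

For the second claim, use the last expression in (3). Its first term has $E_0$-mean zero, so
$$\|E_*H_qW\hat e_q\|\le2\|E_0(H_qW\hat e_q1_{\mathcal A^c})\|\le2\{P_0(\mathcal A^c)\lambda h\}^{1/2}\|Y\|\le C\lambda h\|Y\|.$$
For a unit vector $x\in\mathcal S_q$, (4) gives $\|H_qWx\|_*^2\le2\lambda h$. Thus
$$|x'E_*H_qW\delta_q|\le\|H_qWx\|_*\|\delta_q\|_*\le C\lambda h\|Y\|.\qquad\square$$

**Proof of Theorem 1.** We have
$$F(\omega)=\|Y-\hat\mu(\omega)\|^2-2\{Y-\hat\mu(\omega)\}'\beta(\omega)+\|\delta(\omega)\|_*^2 .$$
Since $\|Y-\hat\mu(\omega)\|\le\|Y\|$, Lemma 1 bounds the last two terms in absolute value by $C\lambda h\|Y\|^2$.

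Let $\omega^*$ minimize $L_n$, and put $u=\hat\mu(\hat\omega)-\hat\mu(\omega^*)$. We use the curvature of the criterion, as in Bellec (2018) and Peng (2026). Because $\hat\omega$ minimizes the convex quadratic $F$ over a convex set,
$$F(\omega^*)-F(\hat\omega)\ge\|\tilde\mu(\hat\omega)-\tilde\mu(\omega^*)\|_*^2\ge\tfrac12\|u\|^2-C\lambda h\|Y\|^2 .$$
Expanding $\|Y-\hat\mu(\omega)\|^2$ around $\mu$ now yields
$$L_n(\hat\omega)-L_n(\omega^*)\le2e'u-\tfrac12\|u\|^2+C\lambda h\|Y\|^2.\tag{6}$$

Let $z_1$ be the norm of the projection of $e$ on the span of $H_1\mu,\dots,H_M\mu$, and let $z_2=\max_q\|H_qe\|$. Split $u=u_1+u_2$, where $u_1=\{H(\hat\omega)-H(\omega^*)\}\mu$ lies in that span. Then $\|u_2\|\le2z_2$, $e'u_2\le z_2^2$ and $e'u_1\le z_1(\|u\|+2z_2)$. So the right side of (6) is at most
$$4z_1^2+4z_2^2+C\lambda h\|Y\|^2.$$
Now $E\|Y\|^2\le Cn$, $Ez_1^2\le C\min(M,p)$ and $Ez_2^2\le Cp$. Also,
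$$Ez_2^2\le Ck+\Big\{\sum_q\mathrm{Var}(e'H_qe)\Big\}^{1/2}\le C(k+M).$$
This proves the oracle inequality.

If $r_n=o(\xi_n)$, then $\inf_\omega L_n(\omega)^{1/2}\ge(\xi_n-Ck)^{1/2}-z_2=\xi_n^{1/2}\{1-o_p(1)\}$. The remaining claims follow. $\square$

From now on the models are nested. Then $H_qH_r=H_{q\wedge r}$, and
$$B(\omega)=\sum_{q,r}\omega_q\omega_r\min(B_q,B_r),\qquad V(\omega)=\sum_{q,r}\omega_q\omega_r\min(V_q,V_r).$$
Given numbers $x_q\in[1,Cn]$, form the classes $I_l=\{q:2^l\le x_q<2^{l+1}\}$, and put $w_l=\sum_{q\in I_l}\omega_q$. At most $C\ell_n$ classes are nonempty, and
$$\sum_l2^lw_l^2\le\sum_{q,r}\omega_q\omega_r\min(x_q,x_r).\tag{7}$$
Take $x_q=k_q$ and then $x_q=1+B_q$. Since $R_n(\omega)\ge V_1\ge c$, the Cauchy–Schwarz inequality gives
$$\sum_q\omega_qk_q^{1/2}\le C\{\ell_nV(\omega)\}^{1/2},\qquad\sum_q\omega_qB_q^{1/2}\le C\{\ell_nR_n(\omega)\}^{1/2}.\tag{8}$$
A similar count of scales appears in Peng et al. (2025).

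**Lemma 2.** *Let $\hat V_q=\nu(H_q,e)$. Under (A.1), (A.4) and (A.5):*

*(a) $\max_qk_q^{-3/4}\big\{\big|\|H_qe\|^2-V_q\big|+|\hat V_q-V_q|\big\}=O_p(1)$;*

*(b) $\max_q|\hat V_q/V_q-1|=o_p(1)$;*

*(c) $\sup_\omega|e'A(\omega)\mu|\big/[\ell_n\{1+B(\omega)\}]^{1/2}=O_p(1)$.*

*Proof.* (a) Let $Z_q$ be either $\|H_qe\|^2$ or $\hat V_q$. It is nondecreasing in $q$, with mean $V_q$ and variance at most $Ck_q$. Group the models according to $t^4\le k_q<(t+1)^4$, $t=1,2,\dots$. For a nonempty group, let $D_t$ be the larger value of $|Z_q-V_q|$ at its first and last members.

Within the group, $V_q$ varies by at most $Ct^3$. By monotonicity, $|Z_q-V_q|\le D_t+Ct^3$ throughout the group. Since $E\sum_tt^{-6}D_t^2\le C\sum_tt^{-2}<\infty$, the claim follows.

(b) Fix $k_0$. By (a), the maximum over $k_q>k_0$ is at most $k_0^{-1/4}O_p(1)$. There are at most $k_0$ other models, and each has $\mathrm{Var}(\hat V_q)\le Chk_0\to0$. Now let $k_0\to\infty$.

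(c) Put $T_q=e'(I-H_q)\mu$ and $T_{M+1}=B_{M+1}=0$. Then $E(T_q-T_r)^4\le C(B_q-B_r)^2$ for $q<r\le M+1$.

We use the following case of Billingsley (1968, Theorem 12.2). If partial sums $S_j$, with $S_0=0$, satisfy $E(S_j-S_i)^4\le(\sum_{i<l\le j}u_l)^2$ for all $i<j$ and some $u_l\ge0$, then $P(\max_j|S_j|\ge t)\le Ct^{-4}(\sum_lu_l)^2$. Applied in reverse order, this gives $E\max_{r\ge q}T_r^2\le CB_q$.

Take the classes $I_l$ for $x_q=1+B_q$, and let $\zeta_l=2^{-l/2}\max_{q\in I_l}|T_q|$ for the nonempty ones. Then $E\sum_l\zeta_l^2\le C\ell_n$. By (7),
$$|e'A(\omega)\mu|\le\sum_l2^{l/2}w_l\zeta_l\le\{1+B(\omega)\}^{1/2}\Big(\sum_l\zeta_l^2\Big)^{1/2}.\qquad\square$$

Put $\eta=(1+n/m_n)h\log n$, so that $\eta\log n\to0$. Choose $K=K_n\to\infty$ so slowly that
$$K^{16}\eta\log n\to0,\qquad K^{16}\ell_n/\xi_n\to0.\tag{9}$$
Let $\mathcal E_n$ be the event that the quantities in Lemma 2(a) and (c) are at most $K$, and the quantity in (b) is at most $\epsilon_n$. If $\epsilon_n\to0$ slowly enough, then $P(\mathcal E_n)\to1$.

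The event $\mathcal E_n$ does not depend on $m$. All remaining arguments are deterministic. They hold along any sequence of outcomes in $\mathcal E_n$ and any sequence $m\ge m_n$, and the $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\omega$ and $q$.

**Lemma 3.** *Assume (A.1), (A.2), (A.4) and (A.5). Put $\rho_q=\delta_q-H_qWe$, $\Phi(\omega)=R_n(\omega)+\lambda V(\omega)$ and $f_q=\|H_qe\|^2+e'\beta_q$. On $\mathcal E_n$,*
$$L_n(\omega)=R_n(\omega)\{1+o(1)\},\qquad e'A(\omega)\mu=o\{R_n(\omega)\},\tag{10}$$
$$\|\rho_q\|_*^2+\|\beta_q\|^2\le CK\lambda(\eta k_q+hB_q),\tag{11}$$
$$\lambda^{-1}\|H(\omega)We\|_*^2=\sum_{q,r}\omega_q\omega_r\hat V_{q\wedge r}+O\{KV(\omega)/n\},\tag{12}$$
$$\sum_q\omega_q(\|\rho_q\|_*+\|\beta_q\|)=o\{\Phi(\omega)^{1/2}\},\tag{13}$$
$$F(\omega)=\|e\|^2+\Phi(\omega)\{1+o(1)\}-2\sum_q\omega_qf_q.\tag{14}$$

*Proof.* The second part of (10) follows from (9) and the definition of $\mathcal E_n$. For the first part, write
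$$L_n(\omega)=B(\omega)+\|H(\omega)e\|^2-2e'\{A(\omega)-A^2(\omega)\}\mu .$$
Here $A^2(\omega)=\sum_{q,r}\omega_q\omega_r(I-H_{q\vee r})=A(\bar\omega)$ for some $\bar\omega\in\mathbf H_n$, and $B(\bar\omega)\le B(\omega)$. So the last term is $o\{R_n(\omega)\}$. By Jensen's inequality,
$$\big|\|H(\omega)e\|^2-V(\omega)\big|\le K\sum_{q,r}\omega_q\omega_rk_{q\wedge r}^{3/4}\le CKV(\omega)^{3/4}=o\{R_n(\omega)\}.$$
This proves (10). It also gives $\|H(\omega)e\|^2\le CKV(\omega)$.

Let $t^2=12\eta$ and $\mathcal B=\{\|G_M-I\|>t\}$. For large $n$, we have $t\le1/2$ and hence $\mathcal A^c\subset\mathcal B$. By (5),
$$P_0(\mathcal B)\le2n^{-3-4/\lambda}\le2n^{-3}\min(1,\lambda).$$
Since $\sum_i|\lambda\pi_i-1|\le2n$, we always have $\|ZWx\|^2\le4n^2\nu(Z,x)$. Therefore
$$E_0\|ZWx\|^21_{\mathcal B}\le8\lambda\nu(Z,x)/n.\tag{15}$$
Now (12) follows from (4), (15) and $\nu\{H(\omega),e\}=\sum_{q,r}\omega_q\omega_r\hat V_{q\wedge r}\le CV(\omega)$.

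By (3),
$$\rho_q=U_q(G_q^{-1}-I)U_q'W\hat e_q+H_qW(\hat e_q-e).$$
The norm of $G_q^{-1}-I$ is at most $2t$ outside $\mathcal B$, and at most $1/c_0$ on $\mathcal A$. Also $\|\hat e_q-e\|^2=L_n(\omega_q^0)\le B_q+CKk_q$. By (4), (15) and $\eta\ge1/n$,
$$\|\rho_q\|_*^2\le C\lambda\eta\,\nu(H_q,\hat e_q)+C\lambda hL_n(\omega_q^0).$$
Since $\nu(H_q,\hat e_q)\le2\hat V_q+2hL_n(\omega_q^0)$, this proves (11) for $\rho_q$. The bound for $\beta_q=E_*\rho_q+E_*H_qWe$ follows because $\|E_*H_qWe\|^2\le4P_0(\mathcal B)\lambda\hat V_q$, as in Lemma 1.

By (8) and (11), the square of the left side of (13) is at most $CK\ell_n\{\eta\lambda V(\omega)+\lambda hR_n(\omega)\}$. As $\lambda h\le\eta$, (9) gives (13).

From (12), (13) and the definition of $\mathcal E_n$, $\|\delta(\omega)\|_*^2=\lambda V(\omega)+o\{\Phi(\omega)\}$. Finally,
$$F(\omega)=\|e\|^2+L_n(\omega)+\|\delta(\omega)\|_*^2+2e'A(\omega)\mu-2\{\mu-\hat\mu(\omega)\}'\beta(\omega)-2\sum_q\omega_qf_q .$$
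The fourth and fifth terms are $o\{\Phi(\omega)\}$ by (10) and (13). This proves (14). $\square$

We identify $\omega$ with its cumulative weights $\gamma_j=\sum_{q\ge j}\omega_q$, which range over $1=\gamma_1\ge\dots\ge\gamma_M\ge0$. With $a_j=B_{j-1}-B_j$,
$$B(\omega)=B_M+\sum_{j\ge2}a_j(1-\gamma_j)^2,\qquad V(\omega)=\sum_jv_j\gamma_j^2,\qquad\sum_q\omega_qV_q=\sum_jv_j\gamma_j .$$
For $S>0$, let $J(S)$ be the largest $j\ge2$ with $s_j>S$, or $1$ if there is none. The next lemma records the isotonic representation in the form we need.

**Lemma 4.** *For every $\omega\in\mathbf H_n$,*
$$B(\omega)\ge B_M+\sum_{j\ge2}v_js_j(1-\gamma_j)^2,\tag{16}$$
*with equality if $\gamma_j$ is a function of $s_j$ for $j\ge2$. Consequently,*
$$\xi_n=B_M+v_1+\sum_{j\ge2}\frac{v_js_j}{1+s_j},\qquad B_{J(S)}\le(1+S)\xi_n,\qquad V_{J(1/S)}\le(1+S)\xi_n.\tag{17}$$
*For each $S\ge1$, some $\omega^\circ$ supported on $J(S)\le q\le J(1/S)$ has $R_n(\omega^\circ)\le(1+1/S)\xi_n$. In particular, $\min_qR_n(\omega_q^0)\le2\xi_n$.*

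*Proof.* The partial sum $\sum_{j=2}^q(a_j-v_js_j)$ equals the value of the minorant at $V_q$ minus $B_q$. It is therefore nonpositive, and it vanishes if $q=M$ or $s_q>s_{q+1}$. Since $(1-\gamma_j)^2$ is nondecreasing, summation by parts gives (16) and its equality case.

The formula for $\xi_n$ follows from the identity
$$s(1-\gamma)^2+\gamma^2=\frac s{1+s}+(1+s)\Big(\gamma-\frac s{1+s}\Big)^2,\tag{18}$$
because $\gamma_j=s_j/(1+s_j)$ is feasible. The two inequalities in (17) follow by termwise comparison, using $B_{J(S)}=B_M+\sum_{s_j\le S}v_js_j$.

For $\omega^\circ$, take $\gamma_j=1$ if $s_j>S$, $\gamma_j=0$ if $s_j\le1/S$, and $\gamma_j=s_j/(1+s_j)$ otherwise. In each case the left side of (18) is at most $(1+1/S)s_j/(1+s_j)$. For $S=1$, $\omega^\circ$ is a vertex. $\square$

**Proof of Theorem 2.** The claim about $\inf_\omega L_n(\omega)$ follows from (10).

By (9), $Kk^{3/4}=o(k+\xi_n)$. Hence $\|H_qe\|^2=V_q+o(k+\xi_n)$. Also $|e'\beta_q|\le\|H_Me\|\|\beta_q\|$, because $\beta_q\in\mathcal S_M$. So (13) and (14) give
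$$F(\omega)=\|e\|^2+D(\omega)+o\{R_n(\omega)+(1+\lambda)k\},\tag{19}$$
where
$$D(\omega)=B(\omega)+\sum_jv_j\{(1+\lambda)\gamma_j^2-2\gamma_j\}.$$

The function $s_j(1-\gamma)^2+(1+\lambda)\gamma^2-2\gamma$ is minimized at
$$\gamma_j^\lambda=\frac{1+s_j}{1+s_j+\lambda}.$$
Together with $\gamma_1^\lambda=1$, these values define some $\omega^\lambda\in\mathbf H_n$. By (16) and its equality case, $\omega^\lambda$ minimizes $D$. By (18), $R_n(\omega^\lambda)=\xi_n+\Delta_n(\lambda)$. Moreover, $g_\lambda(s)\le1+\lambda^2s/(s+\lambda)^2\le1+\lambda$, so $\Delta_n(\lambda)\le C(1+\lambda)k$.

Let $\hat\gamma$ be the cumulative weights of $\hat\omega$. Since $D$ is a convex quadratic,
$$D(\hat\omega)-D(\omega^\lambda)\ge\sum_{j\ge2}(a_j+v_j)(\hat\gamma_j-\gamma_j^\lambda)^2\ge\big\{R_n(\hat\omega)^{1/2}-R_n(\omega^\lambda)^{1/2}\big\}^2,$$
where the last step is the triangle inequality. By (19) and $F(\hat\omega)\le F(\omega^\lambda)$, the left side is $o\{R_n(\hat\omega)+\xi_n+(1+\lambda)k\}$. It follows first that $R_n(\hat\omega)=O\{\xi_n+(1+\lambda)k\}$, and then that
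$$R_n(\hat\omega)=R_n(\omega^\lambda)+o\{\xi_n+(1+\lambda)k\}.$$
With (10), this proves (2).

Finally, $\gamma_j^\lambda\ge1/(1+\lambda)$, so
$$\xi_n+\Delta_n(\lambda)\ge V(\omega^\lambda)\ge ck/(1+\lambda)^2.\tag{20}$$
For bounded $\lambda$, the remainder in (2) is therefore $o\{\xi_n+\Delta_n(\lambda)\}$. $\square$

**Proof of Corollary 1.** Put $s=0$ if $\lambda\le2$, and $s=\lambda$ otherwise. Direct substitution shows that $g_\lambda(s)\ge c(1+\lambda)$ in both cases.

Choose $\mu$ with $H_1\mu=0$, $a_j=sv_j$ for $j\ge2$, and $B_M=b(1+\lambda)k$. This is possible because $k\le nh<n$ for large $n$. Then $\|\mu\|^2\le Cb(1+\lambda)nh=o(n)$ and $s_j=s$ for all $j$. Hence
$$b(1+\lambda)k\le\xi_n\le Cb(1+\lambda)k,\qquad\Delta_n(\lambda)=(V_M-V_1)g_\lambda(s)\ge c(1+\lambda)k.$$
Condition (A.4) holds, and Theorem 2 gives both claims. $\square$

**Lemma 5.** *Under the conditions of Lemma 3, consider a sequence along which $\lambda\to\infty$ and $R_n(\hat\omega)=O(\xi_n)$. For each fixed $S\ge1$,*
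$$R_n(\hat\omega)\ge\frac S{1+S}R_n(\omega^0_{J(S)})-o(\xi_n).$$

*Proof.* Put $J=J(S)$ and $\varepsilon=1/\{2(1+S)\}$. Define $\omega^\dagger$ by $\gamma_j^\dagger=\hat\gamma_j$ for $j\le J$, and $\gamma_j^\dagger=\min(\hat\gamma_j,\varepsilon)$ for $j>J$. By (17), $R_n(\omega^\dagger)\le R_n(\hat\omega)+B_J=O(\xi_n)$. So $\Phi=O(\lambda\xi_n)$ at both $\hat\omega$ and $\omega^\dagger$.

Let $Q$ be the last index with $\hat\gamma_Q>\varepsilon$. The two weight vectors agree for $q>Q$. Also $V_Q\le V(\hat\omega)/\varepsilon^2=O(\xi_n)$, so $\|H_Qe\|^2\le V_Q+Kk_Q^{3/4}=O(\xi_n)$. By (13),
$$\Big|\sum_q(\omega_q^\dagger-\hat\omega_q)f_q\Big|\le\sum_{q\le Q}(\omega_q^\dagger+\hat\omega_q)\big(\|H_Qe\|^2+\|H_Qe\|\|\beta_q\|\big)=o(\lambda\xi_n).$$
Now (14) gives
$$0\le F(\omega^\dagger)-F(\hat\omega)=-\lambda\{V(\hat\omega)-V(\omega^\dagger)\}+o(\lambda\xi_n).$$
That is, $\sum_{j>J}v_j(\hat\gamma_j^2-\varepsilon^2)_+=o(\xi_n)$.

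We now apply (16). For $j>J$, use $s_j\le S$ and
$$(1-\gamma)^2\ge1-2\varepsilon-(\gamma^2-\varepsilon^2)_+/\varepsilon .$$
For $2\le j\le J$, use (18) and $s_j>S$. This yields
$$R_n(\hat\omega)\ge\frac S{1+S}V_J+(1-2\varepsilon)B_J-o(\xi_n).$$
Since $1-2\varepsilon=S/(1+S)$, the lemma follows. $\square$

**Proof of Theorem 3.** (i) By (17), $R_n(\omega_M^0)-\xi_n=\sum_{j\ge2}v_j/(1+s_j)$. For $\lambda\le1$,
$$\frac1{(1+s)(2+s)^2}\le g_\lambda(s)\le\frac1{1+s}.$$
Splitting the sum at $s_j=S$ gives, for every $S>0$,
$$\Delta_n(\lambda)\le R_n(\omega_M^0)-\xi_n\le(2+S)^2\Delta_n(\lambda)+\xi_n/S .$$
The claim follows from Theorem 2.

(ii) Suppose that $R_n(\hat\omega)\le(1-\varepsilon)\min_qR_n(\omega_q^0)$ for some $\varepsilon>0$, along a subsequence of outcomes in $\mathcal E_n$. Then $R_n(\hat\omega)\le2\xi_n$ by Lemma 4. Lemma 5 with $S$ large gives a contradiction. Now use (10). $\square$

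**Proof of Theorem 4.** By Lemma 4, $\xi_n\asymp\min_{q\le k}(B_q+\sigma^2q)$. Hence $\xi_n\ge ck_*$, so (A.4) holds, and $\xi_n\asymp k_*$ if $\kappa>0$. If $\kappa=0$ and $\lambda$ is bounded, then $\Delta_n(\lambda)=O(k)=o(\xi_n)$. This proves (i).

Let $\kappa>0$. The sequence $\bar B_q$ is convex, so the greatest convex minorant of $B_q$ equals $\bar B_q\{1+o(1)\}$ uniformly in $q$. Divide its argument $q$ by $k_*$ and its value by $\sigma^2k_*$. The resulting convex function converges on $(0,\kappa)$ to $x^{-2\alpha}/(2\alpha)$. Slopes of convex functions converge wherever the limit is differentiable, so
$$s_{\lceil xk_*\rceil}\to x^{-2\alpha-1},\qquad0<x<\kappa.\tag{21}$$

Take any outcomes in $\mathcal E_n$ and any $m\ge m_n$. Pass to a subsequence along which $\lambda\to\lambda_0\in[0,\infty]$. There are three cases.

If $\lambda_0<\infty$ and $\kappa<\infty$, apply (17), (21) and bounded convergence. Then $\Delta_n(\lambda)/(\sigma^2k_*)$ and $\xi_n/(\sigma^2k_*)$ converge to the numerator and denominator in (ii). By the proof of Theorem 2, $\mathcal R_n(m)\to\psi(\lambda_0)$.

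If $\lambda_0<\infty$ and $\kappa=\infty$, the same proof and (20) give $\mathcal R_n(m)\ge ck/k_*\to\infty$.

If $\lambda_0=\infty$, suppose that $R_n(\hat\omega)=O(\xi_n)$ along a further subsequence. For large fixed $S$, (21) gives $J(S)/k_*\to S^{-1/(2\alpha+1)}$. Lemma 5 then implies
$$\liminf R_n(\hat\omega)/(\sigma^2k_*)\ge S^{2\alpha/(2\alpha+1)}/(4\alpha).$$
Since $S$ is arbitrary, this is a contradiction. So $\mathcal R_n(m)\to\infty$.

These cases prove (iii) and the two statements about $\mathcal R_n(m)$ in (ii). Finally, $\psi$ is continuous and exceeds one on $[0,\infty)$. As $\lambda\to\infty$, $g_\lambda(s)\to s^2/(1+s)$, so $\psi(\lambda)\to\infty$ by Fatou's lemma. Hence $\psi_*>1$. $\square$

**Proof of Theorem 5.** Put $d_q=(1+\tau_q)\tilde V_q-\|H_qe\|^2$. By (10),
$$n\check\Gamma_{n,m}(\omega)=\|e\|^2+R_n(\omega)\{1+o(1)\}+2\sum_q\omega_qd_q.\tag{22}$$

Let $x=\lambda^{-1/2}\|H_qWe\|_*$ and $y=\lambda^{-1/2}\|\rho_q\|_*$. Then $x^2-2xy\le\tilde V_q\le(x+y)^2$. By (12), $x^2=V_q+O(Kk_q^{3/4})$, and in particular $x^2\le CKk_q$. Bounding $y$ by (11) and using $\tau_q\le2$, we obtain
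$$\tau_qV_q-\varepsilon_q\le d_q\le\tau_qV_q+\varepsilon_q+CKhB_q,\tag{23}$$
where
$$\varepsilon_q=CK\{k_q^{3/4}+\eta^{1/2}k_q+(hk_qB_q)^{1/2}\}.$$

We first bound $\sum_q\omega_qd_q$ from below. We have $\tau_qV_q\ge ck_q^{4/5}+ck_q(\log n)^{-1/2}$. By (9), the second of these terms exceeds $CK\eta^{1/2}k_q$ for large $n$. Also $cz^{4/5}-CKz^{3/4}\ge-C'K^{16}$ for all $z\ge0$. Therefore
$$d_q\ge-CK^{16}-CK(hk_qB_q)^{1/2}.$$
Since $k_q$ is increasing and $B_q$ is nonincreasing, Chebyshev's sum inequality and (8) give
$$\sum_q\omega_q(k_qB_q)^{1/2}\le\Big(\sum_q\omega_qk_q^{1/2}\Big)\Big(\sum_q\omega_qB_q^{1/2}\Big)\le C\ell_nR_n(\omega).$$
By (9), $K^{16}=o(\xi_n)$ and $Kh^{1/2}\ell_n\to0$. Hence $\sum_q\omega_qd_q\ge-o\{R_n(\omega)\}$ uniformly in $\omega$.

Next fix $S\ge1$, and take $\omega^\circ$ from Lemma 4. On its support, $k_q$ and $B_q$ are $O(\xi_n)$ by (17). So (23) gives $\sum_q\omega_q^\circ d_q\le o(\xi_n)$. Comparing (22) at $\check\omega$ and $\omega^\circ$ yields
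$$R_n(\check\omega)\le\{1+1/S+o(1)\}\xi_n .$$
Let $S\to\infty$ and apply (10). The convergence is uniform over $m\ge m_n$ because $\mathcal E_n$ does not depend on $m$. $\square$
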